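# Analyzing Joint Treatment Effect Estimators by Coupling Multiple Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Tian and Bareinboim showed how to estimate a joint treatment effect from experiments that each randomize one treatment. Their main theorem bounds the errors of a regression estimator, a weighting estimator and a multiply robust estimator. We give a shorter, self-contained proof of this theorem and of the identification formula behind it. Their graphical criterion forces every experiment to agree with one fixed distribution on the events that the estimators use. Under that distribution the weights are inverse propensity scores, and a single summation by parts gives the bias of all three estimators.

## 1. Introduction

Treatments are often prescribed together but tested separately. Jung et al. (2023a), henceforth JTB, gave a graphical criterion under which $m$ separate experiments determine a joint effect (their Theorem 7). Their main result (their Theorem 8) analyzes three estimators of this effect. In particular, the bias of their debiased estimator is bounded by a sum of products of two nuisance errors, with one product for each stage.

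Their proof uses three inductions: one with the do-calculus for identification, one that moves the weights from each experiment to the next, and one on conditional biases with auxiliary density ratios. The following example suggests a way to avoid passing between experiments.

**Example (Two Drug Trials).** One trial assigns a drug $Z_1$ and records blood pressure $A$. Another assigns a drug $Z_2$, leaves $Z_1$ to the patient, and records $A$ and an outcome $Y$. Imagine a third study in which everyone receives both drugs, after saying whether they would have chosen the first. If $Z_2$ does not affect $A$, the first trial shows what $A$ would be in this study. The second shows $(A,Y)$ for the patients who would have chosen the first drug anyway. Together, the trials look like one study with dropout. ■

We show that this picture is exact for any number of experiments. Specifically,

1. We deduce from the graphical criterion that all the experiments agree, where it matters, with one distribution $Q$ (Lemma 1).
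2. We read the nuisances as propensity scores and outcome regressions under $Q$ (Lemma 2). Identification follows in one line.
3. We compute the bias of all three estimators in four equalities (Lemma 3).

The only induction left is repeated use of the tower rule. Beyond elementary probability, we use the soundness of d-separation and the central limit theorem. Appendix A contains the proofs. Appendix B matches our statements with those of JTB, including the ordering and boundedness conditions that their proof uses.

### 1.1. Related Work

**Single-World Distributions.** The distribution $Q$ is that of a single-world intervention graph (Richardson & Robins, 2013). Molina et al. (2014) use a similar construction to prove the back-door theorem, and Lee & Shpitser (2020) use such graphs for identification from experiments. Closest to our Lemma 2 is Appendix B of JTB. Starting from a separate set of counterfactual assumptions, it writes the regressions in counterfactual form and, to check positivity, writes a counterfactual propensity score as a density ratio. Their error analysis uses neither fact. Our contribution is to derive the agreement with $Q$ from the graph and to carry out the entire error analysis under $Q$.

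**Multiple Robustness.** For a single distribution, the summation by parts in Lemma 3 is a classical device for monotone missing data (Robins et al., 1994; Bang & Robins, 2005; Tsiatis, 2006). Stagewise product remainders appear in Rotnitzky et al. (2017), whose induction JTB adapt, and in Luedtke et al. (2017). Our treatment of sampling error is the usual sample-splitting argument (e.g., Kennedy et al., 2020). We claim none of these tools as new.

**Data Fusion.** Chernozhukov et al. (2022) give a mixed-bias identity for nested functionals of several distributions. It pairs the error of a *cumulative* weight with the errors of two consecutive regressions, so bounding its terms does not give the stagewise bound of JTB. Li & Luedtke (2021) relate data fusion to monotone missingness when the sets of sources usable at successive stages are nested. Here each stage has its own source, and dropout is determined by the treatments. Jung et al. (2023b; 2024) develop robust estimators for wider classes of causal effects.

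## 2. Preliminaries

**Notations.** For disjoint sets of variables $\mathbf S_1,\mathbf S_2,\dots$, we write $\mathbf S^{(i)}$ for the union of the first $i$, and define $\mathbf S^{>i}$ and $\mathbf S^{\ge i}$ likewise. In a graph subscript, an overline deletes edges into a set and an underline deletes directed edges out of it. Treatments are discrete, and covariates have densities with respect to a fixed product measure. Identities between functions hold almost everywhere. $\mathbb E_D$ is the average over a sample $D$.

**Structural Causal Models.** A model $\mathcal M$ has mutually independent exogenous variables $\mathbf U$ and one equation $V=f_V(\mathrm{pa}_V,\mathbf U_V)$ for each observed variable. Its graph $G$ is acyclic, with bidirected edges for shared exogenous variables. Replacing the equation of $Z$ by a constant $z$ gives the model $\mathcal M_z$, with law $P_z$ and densities $p_z$. We use the soundness of d-separation: if $\mathbf C$ d-separates $\mathbf S$ from $\mathbf T$ in the graph of such a model, then $\mathbf S\perp\!\!\!\perp\mathbf T\mid\mathbf C$ under its law (Lauritzen et al., 1990; Pearl, 2000).

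**The Single-World Model.** Fix a value $\mathbf x$ of the treatments $\mathbf X$. Lowercase treatment symbols always denote components of $\mathbf x$. Let $\mathcal M^*$ be obtained by substituting $\mathbf x$ for $\mathbf X$ on the *right-hand side* of every equation, and let $Q$ be its law. Each treatment keeps its own equation but affects nothing, so $\mathcal M^*$ has graph $G_{\underline{\mathbf X}}$. The other variables solve the same equations as under $do(\mathbf x)$. Hence the target, whose existence is assumed throughout, is

$$\theta:=\mathbb E[Y\mid do(\mathbf x)]=\mathbb E_Q[Y].$$

## 3. Combining Two Experiments

We first illustrate the argument on the example. The later proofs do not depend on this section. Let $J$ indicate that $Z_1=z_1$. The two trials give $p_{z_1}(A)=q(A)$ and $p_{z_2}(A,z_1)=q(A,z_1)$, where $q$ denotes densities under $Q$. The weight used by JTB is therefore

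$$\pi_0=\frac{p_{z_1}(A)}{p_{z_2}(A,z_1)}=\frac1{Q(J=1\mid A)}.$$

For fitted functions $\pi(A)$ and $\mu(A)$, the debiased estimator has mean

$$\mathbb E_{P_{z_1}}[\mu]+\mathbb E_{P_{z_2}}[J\pi(Y-\mu)]=\mathbb E_Q[Y]+\mathbb E_Q[(J\pi-1)(Y-\mu)].$$

If $Y\perp\!\!\!\perp J\mid A$ under $Q$, the last term is $\mathbb E_Q[J(\pi-\pi_0)(\mu_0-\mu)]$, where $\mu_0=\mathbb E_Q[Y\mid A]$. The general case has one such term per stage.

## 4. Combining Multiple Experiments

**Task gMTI (Generalized Multiple Treatment Interaction).** Let $m\ge2$. The treatments are partitioned into blocks $\mathbf X_1,\dots,\mathbf X_{m+1}$, the last possibly empty, with $Z_i\in\mathbf X_i$ for $i\le m$.

- **Input**: For each $i\le m$, a sample $D_{z_i}$ of $n_i$ independent draws from $P_{z_i}$.
- **Query**: The joint effect $\theta$.

### 4.1. Adjustment Criterion for gMTI

**Definition 1 (AC-gMTI; JTB, Def. 10).** Disjoint sets $\mathbf A_1,\dots,\mathbf A_{m-1}$ of variables outside $\mathbf X\cup\{Y\}$ satisfy AC-gMTI if the following d-separations hold for $1\le i\le m-1$:

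1. $\mathbf A_i\perp\!\!\!\perp\mathbf X^{\ge i}\setminus Z_i\mid\mathbf X^{(i-1)},\mathbf A^{(i-1)},Z_i$ in $G_{\overline{\mathbf X^{\ge i}}}$;
2. $Y\perp\!\!\!\perp\mathbf X_i\mid\mathbf A^{(i)},\mathbf X^{(i-1)},\mathbf X^{>i}$ in $G_{\underline{\mathbf X_i},\overline{\mathbf X^{>i}}}$;
3. $Y\perp\!\!\!\perp\mathbf X^{\ge m}\setminus Z_m\mid\mathbf A^{(m-1)},\mathbf X^{(m-1)},Z_m$ in $G_{\underline{\mathbf X^{\ge m}\setminus Z_m},\overline{Z_m}}$.

We abbreviate the covariate and treatment histories by

$$\begin{aligned}
\mathbf H_i&:=\mathbf A^{(i)}\quad(0\le i\le m-1),&\mathbf H_m&:=\mathbf H_{m-1}\cup\{Y\},\\
\mathbf B_i&:=\mathbf X^{(i)}\quad(0\le i\le m-2),&\mathbf B_{m-1}&:=\mathbf X\setminus Z_m.
\end{aligned}$$

Let $J_i$ indicate that $\mathbf B_i=\mathbf b_i$. Thus $1=J_0\ge J_1\ge\dots\ge J_{m-1}$.

**Assumption 1 (Ordered Treatments).** *For $i\le m-2$, no member of $\mathbf X^{>i}$ is an ancestor of $\mathbf X^{(i)}$.*

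**Assumption 2 (Positivity).** *For $1\le i\le m-1$, the density $p_{z_{i+1}}(\mathbf A_i,\mathbf b_i\mid\mathbf H_{i-1},\mathbf b_{i-1})$ is strictly positive.*

**Theorem 1 (Identification; JTB, Thm. 7).** *Suppose AC-gMTI and Assumptions 1–2 hold. Put $\mu_0^{m+1}:=Y$ and*

$$\mu_0^i(\mathbf H_{i-1}):=\mathbb E_{P_{z_i}}[\mu_0^{i+1}\mid\mathbf H_{i-1},\mathbf b_{i-1}],\qquad i=m,\dots,2.\tag{1}$$

*Then $\theta=\mathbb E_{P_{z_1}}[\mu_0^2]$.*

### 4.2. Estimators for AC-gMTI

The estimators evaluate the nuisances only at the treatment value $\mathbf x$, so we suppress that argument.

**Definition 2 (Nuisances).** The true regressions are given by (1). The true weights are

$$\pi_0^i(\mathbf H_i):=\frac{p_{z_i}(\mathbf A_i\mid\mathbf H_{i-1},\mathbf b_{i-1})}{p_{z_m}(\mathbf A_i,\mathbf b_i\mid\mathbf H_{i-1},\mathbf b_{i-1})},\qquad 1\le i\le m-1.\tag{2}$$

Their fitted versions are $\mu=(\mu^2,\dots,\mu^m)$ and $\pi=(\pi^1,\dots,\pi^{m-1})$. We write $\pi^{(i)}:=\prod_{j\le i}\pi^j$, with $\pi^{(0)}=1$, and likewise for $\pi_0$.

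**Definition 3 (Estimators).** Put $\mu^1:=0$, $\mu^{m+1}:=Y$, and

$$W_i:=J_i\pi^{(i)},\qquad\phi_i:=W_{i-1}(\mu^{i+1}-\mu^i),\qquad T(\pi,\mu):=\sum_{i=1}^m\mathbb E_{D_{z_i}}[\phi_i].$$

The regression, probability weighting and debiased estimators are

$$\begin{aligned}
T^{reg}&:=T(0,\mu)=\mathbb E_{D_{z_1}}[\mu^2],\\
T^{pw}&:=T(\pi,0)=\mathbb E_{D_{z_m}}[W_{m-1}Y],\\
T^{dml}&:=T(\pi,\mu).
\end{aligned}$$

We measure errors by $\|f\|_i:=\mathbb E_{P_{z_i}}[J_{i-1}f^2]^{1/2}$. Limits are taken as $\min_i n_i\to\infty$.

**Assumption 3 (Sample-Splitting and Regularity).** *The nuisances are fitted on data independent of the samples $D_{z_i}$. For a constant $M\ge1$ and $1\le i\le m-1$, we have $|\pi^i|\le M$ and $\|\mu^{i+1}\|_i<\infty$. Also, $\|Y\|_m<\infty$.*

**Assumption 4 ($L_2$ Consistency).** *For $2\le i\le m$, both $\|\mu^i-\mu_0^i\|_i$ and $\|\pi^{i-1}-\pi_0^{i-1}\|_i$ are $o_P(1)$.*

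**Theorem 2 (Error Analysis; JTB, Thm. 8).** *Suppose AC-gMTI and Assumptions 1–4 hold. Then*

$$\begin{aligned}
T^{reg}-\theta&=R_1+O\big(\|\mu^2-\mu_0^2\|_1\big),\\
T^{pw}-\theta&=R_m+O\big(\|\pi^{(m-1)}-\pi_0^{(m-1)}\|_m\big),\\
T^{dml}-\theta&=\sum_{i=1}^mR_i+\sum_{i=2}^mO\big(\|\mu^i-\mu_0^i\|_i\,\|\pi^{i-1}-\pi_0^{i-1}\|_i\big).
\end{aligned}$$

*Here $R_i$ depends on the estimator, and $\sqrt{n_i}R_i$ converges in distribution to a centered, possibly degenerate, normal law. The $O$-bounds hold almost surely, with constants $1$, $\|Y\|_m$ and $M^{i-2}$, respectively.*

**Corollary 2 (Multiple Robustness; JTB, Cor. 8).** *Suppose AC-gMTI and Assumptions 1–3 hold. If for each $i=2,\dots,m$ either $\pi^{i-1}=\pi_0^{i-1}$ or $\mu^i=\mu_0^i$, then $T^{dml}$ has mean $\theta$ given the training data.*

## 5. Conclusions

Under AC-gMTI, the experiments are partial views of one study with dropout. This observation replaces the separate arguments for identification, weighting and debiasing with a calculation under one distribution. It also shows that every true weight in (2) is at least one, which is not apparent from its definition.

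## A. Proofs

AC-gMTI and Assumptions 1–2 are in force throughout.

### A.1. Proof of Theorem 1

**Lemma 1 (The Experiments Agree with $Q$).** *Let $0\le j<k\le m$, and let either $i=j$ or $i=j+1=k$. Then*

$$P_{z_k}(\mathbf H_i\in\cdot\,,\ \mathbf B_j=\mathbf b_j)=Q(\mathbf H_i\in\cdot\,,\ \mathbf B_j=\mathbf b_j).$$

*Proof.* Let $\mathbf N$ consist of $\mathbf H_i\cup\mathbf B_j$ and its ancestors in $G_{\underline{Z_k}}$. We claim that $\mathbf N\cap\mathbf X=\mathbf B_j$. The vertex $Z_k$ is childless in this graph and is not in $\mathbf H_i\cup\mathbf B_j$, so $Z_k\notin\mathbf N$. This settles the case $j=m-1$.

If the claim fails for $j\le m-2$, take a shortest directed path in $G_{\underline{Z_k}}$ from $\mathbf X^{>j}\setminus Z_k$ to $\mathbf H_i\cup\mathbf B_j$. Its interior avoids $\mathbf X\cup\mathbf H_i$. By Assumption 1 it cannot end in $\mathbf B_j$, so it ends in some $\mathbf A_l$ with $l\le i$. Either $l\le j$ or $l=j+1=k$, and in both cases the path starts in $\mathbf X^{\ge l}\setminus Z_l$. It has no edge into a treatment and is unblocked, which contradicts Condition 1 at index $l$. This proves the claim.

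All parents of $\mathbf N$ in $G$ lie in $\mathbf N\cup\{Z_k\}$, and both $\mathcal M_{z_k}$ and $\mathcal M^*$ substitute $z_k$ for $Z_k$. So in each model the equations for $\mathbf N$ form a closed acyclic system, with a unique solution for each value of $\mathbf U$. By the claim, the systems differ only in that the second substitutes $\mathbf b_j$ for $\mathbf B_j$. A solution of either system with $\mathbf B_j=\mathbf b_j$ therefore solves the other. Hence $\{\mathbf B_j=\mathbf b_j\}$ is the same event in both models, and on it $\mathbf H_i$ has the same value. □

**Lemma 2 (The Nuisances under $Q$).** *For $1\le i\le m-1$,*

$$\pi_0^i=1/Q(\mathbf b_i\mid\mathbf H_i,\mathbf b_{i-1}),\tag{A.1}$$

$$\mu_0^{i+1}=\mathbb E_Q[Y\mid\mathbf H_i,\mathbf b_i]=\mathbb E_Q[Y\mid\mathbf H_i,\mathbf b_{i-1}].\tag{A.2}$$

*Proof.* By Lemma 1, the density in Assumption 2 and the denominator of (2) both equal $q(\mathbf H_i,\mathbf b_i)/q(\mathbf H_{i-1},\mathbf b_{i-1})$. Thus every $q(\mathbf H_i,\mathbf b_i)$ is positive, and all the conditionals above are defined. The numerator of (2) equals $q(\mathbf H_i,\mathbf b_{i-1})/q(\mathbf H_{i-1},\mathbf b_{i-1})$. Dividing gives (A.1).

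Treatments are childless in $\mathcal M^*$, so deleting some of them leaves the law of the other variables unchanged. Deleting $\mathbf X^{>i}$ leaves a subgraph of the graph in Condition 2, and deleting $Z_m$ leaves a subgraph of the graph in Condition 3. An open path in the subgraph stays open in the larger graph when the deleted vertices are added to the conditioning set. Hence d-separation gives, under $Q$,

$$Y\perp\!\!\!\perp\mathbf X_i\mid\mathbf H_i,\mathbf X^{(i-1)},\qquad Y\perp\!\!\!\perp\mathbf X^{\ge m}\setminus Z_m\mid\mathbf H_{m-1},\mathbf X^{(m-1)}.$$

The first independence, followed by the second when $i=m-1$, proves the second equality in (A.2).

By Lemma 1, we may replace $P_{z_i}$ by $Q$ in (1). This gives the first equality in (A.2) for $i=m-1$. The tower rule carries it from $i$ to $i-1$:

$$\mu_0^i=\mathbb E_Q\big[\mathbb E_Q[Y\mid\mathbf H_i,\mathbf b_{i-1}]\ \big|\ \mathbf H_{i-1},\mathbf b_{i-1}\big]=\mathbb E_Q[Y\mid\mathbf H_{i-1},\mathbf b_{i-1}].\qquad\square$$

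*Proof of Theorem 1.* By Lemma 1 and (A.2), $\mathbb E_{P_{z_1}}[\mu_0^2]=\mathbb E_Q\big[\mathbb E_Q[Y\mid\mathbf H_1]\big]=\theta$. □

### A.2. Proof of Theorem 2 and Corollary 2

Expectations below hold the fitted functions fixed. Equation (A.1) says that

$$\mathbb E_Q[J_{i-1}f]=\mathbb E_Q[J_i\pi_0^if]\tag{A.3}$$

for every $f=f(\mathbf H_i)$ such that $J_{i-1}f$ is nonnegative or integrable. Let $\Psi(\pi,\mu):=\sum_{i=1}^m\mathbb E_{P_{z_i}}[\phi_i]$ be the mean of $T(\pi,\mu)$.

**Lemma 3 (Bias).** *If the $\pi^i$ are bounded and $\|\mu^{i+1}\|_i<\infty$ for $1\le i\le m-1$, then*

$$\Psi(\pi,\mu)-\theta=\sum_{i=1}^{m-1}\mathbb E_Q\big[J_i\,\pi^{(i-1)}(\pi^i-\pi_0^i)(\mu_0^{i+1}-\mu^{i+1})\big].\tag{A.4}$$

*Proof.* The weights $W_i$ are bounded, and $Y$, $J_{i-1}\mu^{i+1}$ and $J_{i-1}\mu_0^{i+1}$ are $Q$-integrable. We have

$$\begin{aligned}
\Psi(\pi,\mu)-\theta
&\overset{1}{=}\mathbb E_Q\Big[\sum_{i=1}^mW_{i-1}(\mu^{i+1}-\mu^i)-Y\Big]\\
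&\overset{2}{=}\sum_{i=1}^{m-1}\mathbb E_Q\big[(W_i-W_{i-1})(Y-\mu^{i+1})\big]\\
&\overset{3}{=}\sum_{i=1}^{m-1}\mathbb E_Q\big[(W_i-W_{i-1})(\mu_0^{i+1}-\mu^{i+1})\big]\\
&\overset{4}{=}\sum_{i=1}^{m-1}\mathbb E_Q\big[J_i\,\pi^{(i-1)}(\pi^i-\pi_0^i)(\mu_0^{i+1}-\mu^{i+1})\big],
\end{aligned}$$

where

- $\overset1=$ is Lemma 1, since $\phi_i$ is $J_{i-1}$ times a function of $\mathbf H_i$.
- $\overset2=$ is summation by parts. On both sides, $Y$ has coefficient $W_{m-1}-1$, and $\mu^{i+1}$ has coefficient $W_{i-1}-W_i$ for $1\le i<m$.
- $\overset3=$ uses the two forms of (A.2), since $W_i$ and $W_{i-1}$ are functions of $\mathbf H_i$ multiplied by $J_i$ and $J_{i-1}$, respectively.
- $\overset4=$ applies (A.3) to the term containing $W_{i-1}$. □

*Proof of Corollary 2.* Every summand in (A.4) vanishes. □

*Proof of Theorem 2.* First, $\pi_0^i\le M$, because the deterministic number $\|(\pi_0^i-M)_+\|_{i+1}$ is at most $\|\pi^i-\pi_0^i\|_{i+1}=o_P(1)$. Next, Lemma 1 gives $\|f\|_i^2=\mathbb E_Q[J_{i-1}f^2]$ for functions of $\mathbf H_i$. For each estimator, write

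$$T-\theta=\sum_{i=1}^mR_i+(\Psi-\theta),\qquad R_i:=(\mathbb E_{D_{z_i}}-\mathbb E_{P_{z_i}})[\phi_i].$$

Only $R_1$ can be nonzero for $T^{reg}$, and only $R_m$ for $T^{pw}$.

**Bias.** Lemma 3 gives $\Psi(0,\mu_0)=\Psi(\pi_0,0)=\theta$; the first of these identities is just Theorem 1. Therefore

$$\Psi(0,\mu)-\theta=\mathbb E_Q[\mu^2-\mu_0^2],\qquad\Psi(\pi,0)-\theta=\mathbb E_Q\big[J_{m-1}(\pi^{(m-1)}-\pi_0^{(m-1)})Y\big].$$

The Cauchy–Schwarz inequality, applied to these two expressions and to each summand of (A.4), gives the three bounds with the stated constants.

**Sampling error.** Every nuisance appearing in $\phi_i$ converges in $\|\cdot\|_i$. For $\mu^i$ this is Assumption 4. For the others, (A.3) and the monotonicity of the indicators give

$$\begin{aligned}
\|\mu^{i+1}-\mu_0^{i+1}\|_i&\le\sqrt M\,\|\mu^{i+1}-\mu_0^{i+1}\|_{i+1}&&(i<m),\\
\|\pi^j-\pi_0^j\|_i&\le\|\pi^j-\pi_0^j\|_{j+1}&&(j<i).
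\end{aligned}$$

Let $W^\circ$ and $g$ be $W_{i-1}$ and $\mu^{i+1}-\mu^i$ with the fitted nuisances replaced by the true ones; nuisances set to zero stay zero. By Assumption 3 and the convergence just shown, $\|g\|_i<\infty$. Changing one bounded factor at a time shows that $\|W_{i-1}-W^\circ\|_i=o_P(1)$. For every $c>0$,

$$\|\phi_i-W^\circ g\|_i\le M^m\|\mu^{i+1}-\mu^i-g\|_i+c\,\|W_{i-1}-W^\circ\|_i+2M^m\|g\,\mathbb 1_{|g|>c}\|_i.$$

The first two terms are $o_P(1)$. The third is deterministic and tends to zero as $c\to\infty$. Thus $\|\phi_i-W^\circ g\|_i=o_P(1)$.

Given the training data, $\sqrt{n_i}(\mathbb E_{D_{z_i}}-\mathbb E_{P_{z_i}})[\phi_i-W^\circ g]$ has mean zero and variance at most $\|\phi_i-W^\circ g\|_i^2$. By Chebyshev's inequality,

$$\sqrt{n_i}R_i=\sqrt{n_i}(\mathbb E_{D_{z_i}}-\mathbb E_{P_{z_i}})[W^\circ g]+o_P(1).$$

The function $W^\circ g$ is fixed and square-integrable, so the central limit theorem completes the proof. □

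## B. Correspondence with the Original Statements

Nothing in this appendix is needed for the proofs.

### B.1. Hypotheses and Notation

**Hypotheses.** Each of our assumptions is stated by JTB or used in their proof.

- Assumption 1 holds whenever their order on $\mathbf X$ is topological. Their proofs of Theorem 7 and Lemma C.10 invoke this non-ancestry.
- Assumption 2 follows by multiplying factors in their Assumption 10.
- Assumption 3 consists of their Assumption 2 and regularity conditions that they use. They take the nuisances to be "finite", which the proof of their Lemma C.3 reads as bounded, and they take $Y$ to have finite variance. We do not need bounded regressions.
- Assumption 4 follows from the last two lines of their Assumption 11, with the misprint $\pi^i-\pi^i$ read as $\pi^i-\pi_0^i$.

Our norms integrate only over $\{J_{i-1}=1\}$, so they are no larger than the corresponding norms of JTB.

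**Notation.** Where their statements and proofs differ, we follow the proofs.

- The last indicator in $T^{dml}$ covers all of $\mathbf X\setminus Z_m$, as in their Eq. (C.18).
- The regression bound concerns $\mu^2$ evaluated at $\mathbf x$, as in their Lemma C.8. Their Theorem 8 prints the undefined $\mu^1$.
- The condition in Corollary 2 runs through $i=m$, as their proof requires.
- We let $n_i$ count the arm $Z_i=z_i$, as in their Theorem 6. Counting the whole experiment only rescales the limiting variance when the arm has a positive limiting share.

### B.2. Ordering and Boundedness Cannot Be Omitted

**Ordering.** Let $m=3$, $\mathbf X=(Z_1,Z_2,Z_3)$ and $\mathbf x=(1,1,1)$. Let $A_1,A_2,Z_2,Z_3,Y$ be independent fair bits. The only edge is $Z_3\to Z_1$, with $P(Z_1=1\mid Z_3)=(1+2Z_3)/4$. AC-gMTI and positivity hold, and $\pi_0^1=4/3$.

Take all $n_i=n$, and use the true nuisances except for $\mu^2=\mu_0^2+n^{-1/4}$. Every product in Theorem 2 vanishes. Nevertheless, $P_{z_2}(Z_1=1)=1/2$, so

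$$T^{dml}-\theta=\big(1-\tfrac12\cdot\tfrac43\big)n^{-1/4}+O_P(n^{-1/2}).$$

Thus the theorem fails without Assumption 1.

**Boundedness.** Let $m=2$ and $\mathbf x=(z_1,z_2)=(1,1)$. Let $A_1$ be uniform on $(0,1)$, with $P(Z_1=1\mid A_1)=A_1$. Let $Z_2$ be an independent fair bit and $Y$ an independent fair sign.

With the true nuisances, every hypothesis holds except the bound on $\pi^1=1/A_1$. The estimator $T^{pw}$ averages independent centered variables with second moment $\int_0^1a^{-1}\,da=\infty$. A normal limit at scale $\sqrt n$ for such averages requires finite variance (Feller, 1971, Ch. XVII). Thus it is not enough for the weights to be finite-valued.
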